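# Sharp Thresholds for Boundedness and Global Consistency of Doubly Regularized REML in Linear Mixed-Effects Models with Equal Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Selection of random effects in a linear mixed-effects model often starts from more candidates than there are observations per subject. Wang, Song and Zhu (2010) use doubly regularized restricted maximum likelihood (REML) in this situation, and their consistency theory concerns a local maximizer. We determine how far it extends to the global maximizer.

Consider $n$ subjects with $m\ge2$ observations each, and $p$ fixed effects for an intercept and continuous covariates. Suppose $q$ of these, including the intercept, also carry random effects with unstructured covariance. For $n>q$ and $p\le nm-2$, we prove that the REML criterion is almost surely bounded above if and only if $|nm-p-1-r(n-1)|\ge r(q-r)$ for $r=1,\dots,m$. For large $n$ this is a lower bound on the number of fixed effects, $p\ge m(q-m+1)-1$. With fewer, the criterion is almost surely unbounded, and no bounded penalty such as SCAD repairs it.

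The penalty of Wang, Song and Zhu does repair it. For independent Gaussian covariate vectors, fixed $(m,p,q)$ and tuning parameters of order $o(n)$, we find how small its tuning parameter $\lambda_2$ can be before the global maximizer becomes inconsistent. Depending on $(m,p,q)$, the critical value of $\log(1/\lambda_2)$ is a constant times $n\log n$, $n\log\log n$ or $n$, and we characterize the constant.

**Key Words:** Consistency; maximum likelihood threshold; REML; regularization; unbounded likelihood.

## 1 Introduction

Longitudinal studies commonly record many covariates at a small number of visits. An analyst who wants the data to decide which covariates have subject-specific effects must then fit a linear mixed-effects model (LMM) in which the number $q$ of random effects exceeds the number $m$ of observations per subject.

Wang, Song and Zhu (2010), hereafter WSZ, proposed to penalize the restricted likelihood twice, through the fixed effects and through the rows of a Cholesky factor of the random-effects covariance. All four of their simulation designs have $q>m$. Their theorems assert that a consistent local maximizer exists. The theorems allow bounded penalties, and the consistency result places no lower bound on the tuning parameters. For adaptive weights, WSZ suggest the unpenalized fit when there are fewer fixed effects than subjects. The estimator is defined by maximization, so it is natural to ask which of these statements hold for the global maximizer, and whether the criterion is bounded at all.

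Several authors have studied the existence of likelihood estimates in mixed models. Demidenko and Massam (1999), with a proof corrected by Grządziel and Michalski (2014), treated variance components models with fewer random effects in total than observations. There the maximum likelihood (ML) and REML estimates exist exactly when the response lies outside the span of the two design matrices; see also Birkes and Wulff (2003). When $q\ge m$, that span is typically the whole space. Jiang (1997) studied consistency of the global REML maximizer in variance components models. Crisp and Burridge (1994) and Zaman (2002) discussed unbounded likelihoods in heteroscedastic and random coefficient regression. Exact dimension thresholds for boundedness are known for some other covariance models, such as Kronecker products (Drton, Kuriki and Hoff, 2021; Derksen and Makam, 2021). We know of no such threshold for the LMM with unstructured covariance and $q\ge m$.

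The question of how weak a penalty can be has a counterpart for normal mixtures, raised by Hathaway (1985). Tanaka and Takemura (2006) and Tanaka (2009) proved consistency when the bound on the scale parameters, or on their ratios, decays like $\exp(-n^d)$ with $d<1$. Tanaka (2009) also notes that consistency fails for decay faster than $e^{-n}$. Our proof borrows from this literature the device of setting aside the few observations that create a singularity.

This paper gives two results for equal cluster sizes and continuous covariates. The first is a necessary and sufficient condition for the REML criterion to be almost surely bounded, valid for $n>q$ and $p\le nm-2$. The condition is not monotone in the number $p$ of fixed effects, and adding irrelevant fixed effects can restore boundedness. The second, for Gaussian covariates and fixed dimensions, is a lower bound on the tuning parameter needed for global consistency, with a matching positive result. The two agree to first order on the logarithmic scale.

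Section 2 describes the model and the singularities of the criterion. Section 3 treats boundedness and Section 4 treats consistency. Section 5 applies the results to the designs of WSZ, and Section 6 discusses their limits. The longer proofs are collected in the Supplemental Material.

## 2 Model and Criterion

### 2.1 Linear Mixed Model

Each of $n$ subjects has $m\ge2$ observations, and $N=nm$. The model is
$$Y_i=X_i\beta+Z_ib_i+\epsilon_i,\qquad b_i\sim N_q(0,\Psi),\quad \epsilon_i\sim N_m(0,\sigma^2I),\tag{1}$$
with all $b_i$ and $\epsilon_i$ independent of each other and of the covariates. The first column of the $m\times p$ matrix $X_i$ consists of ones, and $Z_i$ consists of the first $q$ columns of $X_i$.

The parameter $\theta=(\beta,\Psi,\sigma^2)$ ranges over $\Theta=\{\Psi\succeq0,\ \sigma^2>0\}$. Write
$$D=\Psi/\sigma^2,\qquad \Sigma_i=\sigma^2I+Z_i\Psi Z_i^T,\qquad e_i=Y_i-X_i\beta,\qquad W_i=[X_i,Y_i].$$
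The stacked arrays are $X$, $Y$ and $W$, and $\Sigma=\mathrm{diag}(\Sigma_i)$. We use two conditions, of which the second implies the first.

- **A1.** The entries of $W$ outside the intercept column have an everywhere positive joint density.
- **A2.** The rows of $X$, without the intercept, are i.i.d. $N(0,\Omega)$ with $\Omega\succ0$, and (1) holds with a fixed $\theta^*\in\Theta$.

The true covariance $\Psi^*$ may be singular.

### 2.2 REML and Its Regularization

The REML criterion of WSZ is
$$\ell_n(\theta)=-\frac12\sum_i\log|\Sigma_i|-\frac12\log\Big|\sum_iX_i^T\Sigma_i^{-1}X_i\Big|-\frac12\sum_ie_i^T\Sigma_i^{-1}e_i.$$
Their doubly regularized criterion is
$$Q_n(\theta)=\ell_n(\theta)-\lambda_1\|\beta\|_1-\lambda_2J(D),\qquad J(D)=\sum_{k=2}^q\sqrt{D_{kk}}.$$
Here $\sqrt{D_{kk}}$ is the norm of the $k$th row of the Cholesky factor of $D$. Maximizing over $\sigma^2$ for fixed $(\beta,D)$ gives their profile criterion (13), up to a constant.

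Let the columns of $A$ be an orthonormal basis of $\mathrm{col}(X)^\perp$, and put $M=A^T\Sigma A$ and $w=A^TY$. When $X$ has full column rank, the standard REML identities (Harville, 1974) are
$$|\Sigma|\,|X^T\Sigma^{-1}X|=|X^TX|\,|M|,\qquad \min_\beta\sum_ie_i^T\Sigma_i^{-1}e_i=w^TM^{-1}w.\tag{2}$$
Throughout, "bounded" means bounded above on $\Theta$.

### 2.3 Poles

For a subspace $U\subset\mathbb R^q$, define
$$\mathcal N(U)=\{u=(u_1,\dots,u_n):\ X^Tu=0,\ \ u_i\perp Z_iU\text{ for all }i\}.$$
These are the error contrasts whose variance vanishes when $\sigma^2=0$ and $\Psi$ has range $U$.

Call $(\beta,U)$ a **pole** if $Y_i-X_i\beta\in Z_iU$ for all $i$ and $\mathcal N(U)\ne\{0\}$. Its **rank** is $\dim U$ and its **order** is $\dim\mathcal N(U)$. By taking orthogonal complements, $U$ belongs to some pole exactly when $\mathcal N(U)\neq\{0\}$ and $Y\perp\mathcal N(U)$.

**Lemma 1** *Suppose $X$ has full column rank, $(\beta,U)$ is a pole of order $k$, and $\Psi$ has range $U$. Then $\ell_n(\beta,\Psi,\sigma^2)=k\log(1/\sigma)+O(1)$ as $\sigma\to0$.*

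Indeed, $M=M_0+\sigma^2I$, where $M_0$ has nullity $k$. The quadratic term stays bounded because $e_i$ lies in the range of $Z_i\Psi Z_i^T$. The lemma then follows from (2).

For $m\le r\le q$, let $\kappa_r$ be the largest order of a rank-$r$ pole that occurs with positive probability under A1 for some number of subjects. Set $\kappa_r=0$ if there is none. This integer depends only on $(m,p,q,r)$.

**Proposition 1** *Assume A1, $q>m$ and $m\le r\le q$.*

*(a) Almost surely, $\sum_i(m-\dim Z_iU)\le r(q-r)$ for every $r$-dimensional $U$. Hence $\kappa_r\le r(q-r)$.*

*(b) $\kappa_r\ge1$ if and only if $p\le m(q-r+1)-2$. In that case a sample of at least $q-r+1$ subjects has a pole of rank $r$ almost surely.*

*(c) If $p=q$, then $\kappa_r=\lfloor (m-1)(q-r)/(r-m+2)\rfloor$.*

*(d) If $\kappa_r\ge1$, there is a sample size at which every nonempty open set of pairs $(\beta,U)$ with $\dim U=r$ contains a pole of order $\kappa_r$ with positive probability.*

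## 3 Boundedness

The first main result concerns the unpenalized criterion at a fixed sample size.

**Theorem 1** *Assume A1, $n>q$ and $q\le p\le N-2$. Then $\ell_n$ is almost surely bounded if and only if*
$$|N-p-1-r(n-1)|\ \ge\ r(q-r)\qquad\text{for } r=1,\dots,m.\tag{3}$$

Thus each rank $r$ excludes a window of values of $p$. The half-width of the window is the dimension of the set of $r$-dimensional subspaces of $\mathbb R^q$. When $n$ is large compared with $p$, only $r=m$ matters.

**Corollary 1** *Assume A1 and $n\ge p+q^2/4$.*

*(a) If $p\ge m(q-m+1)-1$, then $\ell_n$ is almost surely bounded.*

*(b) Otherwise $\ell_n$ is almost surely unbounded. It remains so after subtracting any finite penalty that depends only on $(\beta,\Psi)$, together with any locally bounded penalty on $D$ that is $o(\log\|D\|)$ as $\|D\|\to\infty$.*

Part (b) covers the SCAD penalty (Fan and Li, 2001) applied to the Cholesky row norms, for every value of its tuning parameters. The general-penalty theorems of WSZ therefore have no version for global maximizers in this range.

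Part (a) separates REML from ML. Under A1 with $q>m$, the ordinary likelihood is almost surely unbounded for every $p$. To see this, take $\beta=0$, a nonzero $u_1\perp Y_1$, and $U=(Z_1^Tu_1)^\perp$. Almost surely $Z_1U=u_1^\perp$ and $Z_iU=\mathbb R^m$ for $i\ge2$. If $\Psi$ has range $U$, the log-likelihood then grows like $\log(1/\sigma)$.

## 4 Asymptotic Theory

We now assume A2, fix $m<q\le p$, and let $n\to\infty$. Put
$$R=q+1-\lceil (p+2)/m\rceil .$$
Then $R<q$. By Proposition 1(b), $\kappa_r\ge1$ exactly for $m\le r\le R$.

Moving toward a pole gains likelihood on a few subjects and loses it on the others. To measure the loss, let $\mathrm{KL}(\theta)$ be the Kullback–Leibler divergence of $N(X_1\beta^*,\Sigma_1^*)$ from $N(X_1\beta,\Sigma_1)$, averaged over $X_1$. Define
$$\Delta_r=\inf\{\mathrm{KL}(\theta):\ \sigma^2=0,\ m\le\mathrm{rank}\,\Psi\le r\}.$$
Lemma 7 shows that $\Delta_m=\Delta_{m+1}=\infty$, and that $0<\Delta_r<\infty$ for $r\ge m+2$. For $R\ge m$, set
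$$\Lambda_n^*=\begin{cases}\dfrac{m}{2\kappa_m}\,n\log n,&R=m,\\[2ex] \dfrac{m}{2\kappa_{m+1}}\,n\log\log n,&R=m+1,\\[2ex] n\displaystyle\min_{m+2\le r\le R}\Delta_r/\kappa_r,&R\ge m+2.\end{cases}$$

Write $\Lambda_n=\max\{0,\log(1/\lambda_2)\}$. Let $\hat\theta_n\in\Theta$ be any estimator with $Q_n(\hat\theta_n)\ge\sup_\Theta Q_n-1$ whenever the supremum is finite. This includes every global maximizer.

**Theorem 2** *Assume A2 with fixed $2\le m<q\le p$. Let $\lambda_1,\lambda_2\ge0$ be deterministic and $o(n)$, with $\lambda_2>0$ if $R\ge m$. Then $\sup_\Theta Q_n<\infty$ with probability tending to one, and the following hold.*

*(a) If $R<m$, then $\hat\theta_n\to\theta^*$ in probability.*

*(b) If $R\ge m$ and $\limsup\Lambda_n/\Lambda_n^*<1$, then $\hat\theta_n\to\theta^*$ in probability.*

*(c) If $R\ge m$ and $\liminf\Lambda_n/\Lambda_n^*>1$, then $\hat\sigma_n^2\to0$ in probability and $\Pr(\mathrm{rank}\,\hat\Psi_n\ge m)\to1$.*

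Part (a) includes unpenalized REML, which is thus globally consistent in a range where the ordinary likelihood is unbounded. In case (c), at least $m$ random effects are selected, however few are present.

On our scale, Corollary 1 of WSZ allows every $\lambda_2=O(\sqrt n)$. When $R\ge m$, Theorem 2 shows that its consistency conclusion extends to the global maximizer down to $\lambda_2=\exp\{-(1+o(1))\Lambda_n^*\}$ and no further.

## 5 Examples

Examples 3 and 4 of WSZ satisfy A2 with $n=200$, $m=5$ and $p=q=9$, counting the intercept. Boundedness would require $p\ge24$. The unpenalized criterion suggested for the adaptive weights is therefore almost surely unbounded. Appending 15 independent Gaussian noise covariates to the fixed effects makes it almost surely bounded, and appending 14 does not.

For these values of $(n,m,q)$ and $9\le p\le998$, condition (3) fails exactly when
$$p\in[9,23]\cup[184,222]\cup[385,419]\cup[588,614]\cup[793,807].$$

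Table 1 shows that all three regimes of Theorem 2 occur with five observations per subject.

*Table 1: Critical values of $\log(1/\lambda_2)$ for $m=5$ and $p=q$.*

| $q$ | $R$ | $\kappa_R$ | $\Lambda_n^*$ |
|---|---|---|---|
| 6 | 5 | 2 | $\frac54\,n\log n$ |
| 7 | 6 | 1 | $\frac52\,n\log\log n$ |
| 8 | 7 | 1 | $\Delta_7\,n$ |
| 9 | 7 | 2 | $\frac12\Delta_7\,n$ |

Examples 1 and 2 of WSZ include the visit number and a binary subject-level covariate, so A1 fails. Their unpenalized criterion is nevertheless almost surely unbounded, provided both binary values occur.

To see this, delete the binary column, leaving $p=q=6$. Lemma 2 below holds with the same proof when two linearly independent columns are prescribed. The proof of Proposition 1(b) then gives a pole whose contrast $u$ is supported on any two chosen subjects. Choose two with the same binary value. Since $u$ is orthogonal to the intercept, it is orthogonal to the deleted column, so the pole persists in the full design.

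## 6 Discussion

The critical tuning parameter is extremely small, and the polynomial rates considered by WSZ lie well on the consistent side. The form of the penalty matters more in practice. Their penalty works because it acts on $\Psi/\sigma^2$ and grows quickly. Replacing it by a bounded penalty, or moving it to $\Psi$, leaves the criterion unbounded in the range of Corollary 1(b). Our results do not show that a local algorithm will find a pole.

Some questions remain. In the windows of (3) with $r<m$, we prove unboundedness only with positive probability. We have a closed formula for $\kappa_r$ only when $p=q$. Theorem 2 concerns consistency, and it addresses neither the oracle property nor the case $\Lambda_n/\Lambda_n^*\to1$. Unequal cluster sizes would require a different dimension count.

## Supplemental Material

The letters $c$ and $C$ denote positive constants that may change from line to line. "Generic" means outside the zero set of a nonzero polynomial. We use the following standard facts.

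- **(F1)** Sets and functions defined from polynomial inequalities by quantifiers are semialgebraic. Semialgebraic images and closures do not increase dimension. The dimension of a semialgebraic family is at most that of its base plus that of its largest fiber. A semialgebraic set of less than full dimension lies in the zero set of a nonzero polynomial (Bochnak, Coste and Roy, 1998). For $r\ge m$, the $m\times r$ matrices of rank at most $m-j$ have codimension $j(r-m+j)$.
- **(F2)** A semialgebraic family of sets is a VC class (van den Dries, 1998, Chapter 5). For such a class and an i.i.d. sample, two statements hold with probability tending to one. Every empirical frequency is within $n^{-1/2}\log n$ of its probability (Vapnik and Chervonenkis, 1971). Every set of probability at least $C(\log n)/n$ contains a sample point (Blumer et al., 1989).
- **(F3)** A nonzero polynomial $P$ in a standard Gaussian vector satisfies $\Pr(|P|\le t)\le Ct^c$ (Carbery and Wright, 2001).

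Three lemmas prepare the proofs of Proposition 1 and Theorem 1.

**Lemma 2** *Let $\mathcal E$ be a semialgebraic set of arrays $W$, with unrestricted first column, that is invariant under $W_i\mapsto G_iW_i$ for all invertible $G_1,\dots,G_n$. Then $\mathcal E$ is Lebesgue null if and only if it has probability zero under A1.*

**Proof:** Given nonzero first columns $x_i$, choose $G_i$ with $G_i\mathbf 1=x_i$. The section of $\mathcal E$ at $(x_i)$ is an invertible linear image of its section at $(\mathbf 1,\dots,\mathbf 1)$. Apply Fubini's theorem. ∎

Poles, their orders and the dimensions of the $Z_iU$ are invariant under these maps, with $u_i\mapsto G_i^{-T}u_i$. When studying them, we may therefore treat all entries of $W$ as free.

**Lemma 3** *Suppose $1\le r\le q$ and $K(m-r)+r(q-r+1)\le p+1$. Almost surely there is no pair $(u,U)$ such that $\dim U=r$, $u$ has exactly $K\ge1$ nonzero blocks, $W^Tu=0$, and $u_i\perp Z_iU$ for all $i$.*

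**Proof:** Fix $(u,U)$. As $W$ varies, the $K$ vectors $W_i^Tu_i$ with $u_i\ne0$ vary freely in $\mathbb R^{p+1}$. Each must be orthogonal to $U\times\{0\}$, and their sum must vanish. These are $rK+p+1-r$ independent linear conditions. Up to the scale of $u$, the pairs $(u,U)$ form a family of dimension $Km-1+r(q-r)$, which is smaller. Apply (F1) and Lemma 2. ∎

**Lemma 4** *Let $K\ge h$ and $v_i=(1,i,\dots,i^{h-1})^T$. For generic $a\times d$ matrices $S_1,\dots,S_K$, the map $H\mapsto(S_iHv_i)_{i\le K}$ on $\mathbb R^{d\times h}$ has rank $\min(Ka,dh)$.*

**Proof:** One example suffices. Any $h$ of the $v_i$ are independent, so if $a\ge d$ we may take every $S_i$ injective.

If $a<d$, let the $Ka$ rows of $S_1,\dots,S_K$ run cyclically through the coordinate vectors. Row $j$ of $H$ is then evaluated at $n_j$ distinct vectors $v_i$, where the $n_j$ sum to $Ka$ and differ by at most one. The rank is $\sum_j\min(n_j,h)=\min(Ka,dh)$. ∎

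**Proof of Proposition 1:** Write $c_i=m-\dim Z_iU$.

*(a)* For fixed $U$, prescribing the $c_i$ imposes codimension $\sum c_i(r-m+c_i)\ge\sum c_i$. The subspaces $U$ form a family of dimension $r(q-r)$, so (F1) gives the first claim. The second follows from $\dim\mathcal N(U)\le\sum c_i$.

*(b)* Suppose $m(q-r+1)\le p+1$. A pole supplies a pair $(u,U)$ as in Lemma 3, for some $K$. If $K\ge q-r+1$, then
$$K(m-r)+r(q-r+1)\le m(q-r+1)\le p+1,$$
and Lemma 3 excludes the pair. For smaller $K$, the $Km\le p+1$ relevant rows of $W$ are almost surely independent, which excludes $W^Tu=0$. Thus $\kappa_r=0$.

Conversely, let $K=q-r+1$ satisfy $Km\ge p+2$. Let $u^0$ have blocks $\iota=(1,0,\dots,0)^T$ for $i\le K$ and zero otherwise. Let $u$ be the projection of $u^0$ onto the vectors that are supported on these $K$ subjects and orthogonal to $\mathrm{col}(W)$. Put $U=\{Z_i^Tu_i:i<K\}^\perp$.

Consider the set where $W_1,\dots,W_K$ together have rank $p+1$ and the $K-1$ vectors defining $U$ are independent. On this set, $u$ and the projector $P_U$ are rational in $W$, and $\dim U=r$. Since $\sum_iZ_i^Tu_i=0$, we have $u\in\mathcal N(U)$. Also $u\perp Y$. We therefore obtain a pole whenever
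$$\mathrm{rank}\,[X,\mathrm{diag}(Z_iP_U)]=N-1.$$
By rationality, this holds generically if it holds at one point of the set.

Take $W$ generic in the linear space $\{W^Tu^0=0\}$, so that $u=u^0$. The first $K$ blocks have rank $p+1$ because $Km-1\ge p+1$. The first rows of $Z_1,\dots,Z_K$ satisfy only one linear relation, namely that they sum to zero. All other rows are unconstrained. Hence $Z_iU=\iota^\perp$ for $i\le K$ and $Z_iU=\mathbb R^m$ for $i>K$. It follows that $\mathcal N(U)=\mathrm{span}(u^0)$, as required.

*(c)* Given a pole of order $k$, let $E\subset\mathbb R^{q+1}$ be the image of the map $(u_i)\mapsto\sum W_i^Tu_i$ on $\bigoplus_i(Z_iU)^\perp$. The kernel is $\mathcal N(U)$, so $k=\sum c_i-h$, where $h=\dim E$. Since $E$ is orthogonal to $U\times\{0\}$ and to $(\beta,-1)$, we have $h\le q-r$.

The restriction of $W_i$ to $E^\perp$ has rank at most $m-c_i$. Counting dimensions as in (a) gives, almost surely,
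$$(q-h-m+2)\sum c_i\le h(q+1-h).$$
Thus $k\le h(m-1)/(q-h-m+2)$. The right side increases with $h$, which proves the upper bound.

For the lower bound, let $k\ge1$ be the stated value. Put $h=q-r$, $K=h+k$ and $a=r-m+2$, so that $Ka\le(r+1)h$. Choose generic $a\times(r+1)$ matrices $S_i$ as in Lemma 4. Let the $m-1$ rows of $T_i$ span $\ker S_i$. The first $r$ columns of $T_i$ have rank $m-1$, because the last column of $S_i$ is nonzero.

Reorder the columns of $W_i$ so that the first $r$ covariates and then $Y_i$ come first. Consider the base point and the equations
$$W_i^0=\begin{pmatrix}0&v_i^T\\T_i&0\end{pmatrix},\qquad (1,x_i^T)\,W_i\begin{pmatrix}I_{r+1}\\H^T\end{pmatrix}=0,\quad i\le K.$$
At $W^0$ the equations read $Hv_i+T_i^Tx_i=0$. This linear map of $(x,H)$ is onto by Lemma 4. The implicit function theorem gives a small solution $(x,H)$ for every $W$ near $W^0$.

For that solution, the matrix $W_i(I_{r+1},H)^T$ has rank $m-1$, and so do its first $r$ columns. These columns span $Z_iU$ for a common $r$-dimensional $U$. The last column is $Y_i-X_i\beta$ for a common $\beta$. Hence $Y_i-X_i\beta\in Z_iU$ and every $c_i=1$. Since $\sum Z_i^Tu_i\in U^\perp$ whenever all $u_i\perp Z_iU$, we get $\dim\mathcal N(U)\ge K-h=k$.

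*(d)* Take a sample size at which $\kappa_r$ is attained. For invertible $G$ of size $q\times q$ and $\delta\in\mathbb R^p$, the maps
$$(X,Y)\mapsto(X\,\mathrm{diag}(G,I),\ Y+X\delta)$$
preserve null sets and orders of poles. They act transitively on the pairs $(\beta,U)$ with $\dim U=r$. Countably many translates of any open ball cover these pairs. So if poles of order $\kappa_r$ in one ball occurred only on a null set, the same would be true of all such poles, contrary to the choice of sample size. ∎

From now on, let $\psi_1\ge\dots\ge\psi_q$ be the eigenvalues of $\Psi$, with $\psi_j=0$ for $j>q$. Put $s_j^2=\sigma^2+\psi_j$, and let $U_j$ be the span of the first $j$ eigenvectors. We also write $U$ for a matrix whose columns are an orthonormal basis of $U$.

**Proof of Theorem 1:** Put $\nu=N-p$ and
$$\nu_r^-=r(n-1)-r(q-r)+1,\qquad \nu_r^+=r(n-1)+r(q-r).$$
Condition (3) says that $\nu\notin(\nu_r^-,\nu_r^+]$ for all $r\le\min(m,q)$. Almost surely $W$ has full column rank.

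*Sufficiency.* Let $r\in\{1,\dots,\min(m,q)\}$ be the smallest index with $\nu\le\nu_r^+$. Such an index exists if $q\ge m$, because then $\nu\le N-m\le\nu_m^+$. If none exists, put $r=q+1$. In either case $\nu>\nu_{r-1}^+$. If $r\le q$, then (3) also gives $\nu\le\nu_r^-$. Constants in this part may depend on the data, but not on $\theta$.

Let $B$ be an orthonormal basis of $\mathrm{col}(W)^\perp$. We first show that
$$B^T\Sigma B\succeq c\,s_r^2I.\tag{4}$$
This is trivial for $r=q+1$. Otherwise $r\le m$, and $\nu\le\nu_r^-$ implies the hypothesis of Lemma 3 for every $K\le n$. So $\sum_i\|P_UZ_i^Tu_i\|^2$ is positive for all unit $u\perp\mathrm{col}(W)$ and all $r$-dimensional $U$. By compactness it has a positive minimum. Now (4) follows from $\Psi\succeq\psi_rP_{U_r}$.

Next fix $X$, put $j=r-1$, and let
$$\mathcal S=\bigcup_{\dim U=j}\Big(\mathrm{col}(X)+\bigoplus_iZ_iU\Big).$$
Each space in the union has dimension at most $p+(n-1)j$, since a common shift of the random effects can be absorbed in $\beta$. Hence $\dim\mathcal S\le p+\nu_j^+<N$. By (F1), $Y$ is almost surely at a distance $\delta>0$ from $\mathcal S$.

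For every $\theta$ there is therefore a unit vector $u\in\mathcal N(U_{r-1})$ with $u^TY\ge\delta$. It satisfies $u^T\Sigma u\le Cs_r^2$, so the Cauchy–Schwarz inequality gives
$$t:=w^TM^{-1}w\ge c/s_r^2.\tag{5}$$
The cofactor formula gives $|M|=|B^T\Sigma B|\,\|w\|^2/t$. Combining this with (2), (4) and (5),
$$2\ell_n\le C-(\nu-1)\log s_r^2+\log t-t\le C+\nu\log t-t.$$
The right side is bounded above.

*Necessity.* Suppose $\nu_r^-<\nu\le\nu_r^+$ for some $r\le m$, which forces $r<q$. If $r=m$, then $p\le m(q-m+1)-2$, and Proposition 1(b) gives a pole almost surely.

Let $r<m$ and $a=m-r$. By Lemmas 1 and 2, it suffices to find an open set of arrays $W$ that have a pole. Write $U_H=\binom{I_r}{H}$ for $H\in\mathbb R^{(q-r)\times r}$.

*Case 1: $r(n-1)<\nu\le\nu_r^+$.* Here $p+r(n-1)<N$, so $\mathcal N(U)\neq\{0\}$ for every $r$-dimensional $U$. It is enough to show that the map
$$(X,\beta,H,\xi_1,\dots,\xi_n)\mapsto\big(X,\ (X_i\beta+Z_iU_H\xi_i)_i\big)$$
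has a surjective derivative somewhere. Take $H=0$, $\xi_i=(i,\dots,i^r)^T$ and
$$X_i=\begin{pmatrix}I_r&0&0\\0&S_i&T_i\end{pmatrix},$$
with column blocks of widths $r$, $q-r$ and $p-q$. Let $\beta'$ and $\beta''$ be the last two blocks of $\beta$.

Varying $\xi_i$ moves the first $r$ responses of subject $i$ freely. The remaining responses have derivative $S_i(\dot\beta'+\dot H\xi_i)+T_i\dot\beta''$. By Lemma 4, the first term has rank $\min\{na,(q-r)(r+1)\}$ for suitable $S_i$. The inequality $\nu\le\nu_r^+$ is equivalent to $na\le(q-r)(r+1)+p-q$. So the $T_i$ can be chosen to raise the rank to $na$.

*Case 2: $\nu_r^-<\nu\le r(n-1)$.* Put $d=p+1-r$. The two inequalities say that $2\le d-na+1\le r(q-r)$. Let $W_i'$ consist of the last $d$ columns of $W_i$, and define the linear map
$$\Phi_{W,H}(\alpha,\xi)=(W_i'\alpha+Z_iU_H\xi_i)_i.$$
Its range is $\mathrm{col}(W)+\bigoplus_i\mathrm{col}(Z_iU_H)$. We will solve $\Phi_{W,H}^Tu=0$ near the base point
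$$H=0,\qquad W_i=\begin{pmatrix}I_r&T_i\\0&S_i\end{pmatrix},\qquad u_i=\binom{0}{\iota},$$
where $\iota$ is the first coordinate vector of $\mathbb R^a$.

Choose the stacked $na\times d$ matrix $S$ as follows.

- All its columns are orthogonal to $v=(\iota,\dots,\iota)$, and the first $d-1$ span $v^\perp$.
- For $j\le q-r$, column $j$ has $\iota$ in block $j$, $-\iota$ in block $n$, and zeros elsewhere.

Then $\dim\ker S=d-na+1\le r(q-r)$. Choose $T_1,\dots,T_{q-r}$ jointly injective on $\ker S$, and set the other $T_i$ to zero. The base point solves the equation.

Suppose $(\alpha,\xi)$ is orthogonal to the range of the derivative of $\Phi^T_{W,H}u$ in $(u,H)$. Variation of $u$ gives $S\alpha=0$ and $\xi_i=-T_i\alpha$. In particular $\xi_i=0$ for $i>q-r$. Variation of $H$ then gives $\sum_{j\le q-r}(\dot H\xi_j)_j=0$ for every $\dot H$. So all $\xi_j=0$, and hence $\alpha=0$. The derivative is therefore onto, and every nearby $W$ admits a nearby solution $(u,H)$.

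With the response column removed, $\Phi$ has rank $N-1$ at the base point, and thus rank at least $N-1$ nearby. Consequently $\mathcal N(\mathrm{col}\,U_H)=\mathrm{span}(u)$ and $u\perp Y$. This gives a pole. ∎

**Proof of Corollary 1:** The hypotheses of Theorem 1 hold. For $r<m$,
$$N-p-1-r(n-1)\ge n-p\ge q^2/4\ge r(q-r).$$
For $r=m$, condition (3) is equivalent to $p\ge m(q-m+1)-1$, and both are automatic when $q\le m$. This proves (a).

In case (b) we have $q>m$, and Proposition 1(b) gives a pole almost surely. Along the path in Lemma 1, $(\beta,\Psi)$ is constant and $\log\|D\|=2\log(1/\sigma)+O(1)$. The penalties are therefore $o(\log(1/\sigma))$. ∎

The proof of Theorem 2 needs three further lemmas. From here on we assume A2 and $q>m$.

**Lemma 5** *Fix $K$ and $C_1>0$. Let $h(W_1,\dots,W_K,x)\in[0,\infty]$ be semialgebraic, nondecreasing in $x\ge1$, and almost surely finite for all $x$. For some $C$, with probability tending to one, $h(W_I,n^{C_1})\le n^C$ for every set $I$ of $K$ subjects.*

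**Proof:** Let $\tau$ be an independent standard normal variable, and put $\tilde h=h(W_1,\dots,W_K,1+1/|\tau|)$. By (F1), the finite part of the graph of $\tilde h$ satisfies an equation $\sum_{j\le d}P_j\tilde h^j=0$. Here the $P_j$ are polynomials in $\tau$ and the nonconstant data entries, and $P_d\not\equiv0$. Hence $\tilde h\le1+\sum_j|P_j|/|P_d|$ almost surely.

These data entries have a density and are polynomials in Gaussian variables. So (F3) and Markov's inequality give $\Pr(\tilde h>y)\le Cy^{-c}$. Since $\Pr(|\tau|\le1/x)\ge c/x$, monotonicity gives $\Pr\{h(W_I,x)>y\}\le Cxy^{-c}$. Take a union bound over the at most $n^K$ sets $I$. ∎

Write $s=s_m$ and $\bar\Theta=\{\Psi\succeq0,\ \sigma^2\ge0,\ s>0\}$. For fixed $\theta\in\bar\Theta$, the matrix $\Sigma_i$ is almost surely invertible. Define
$$f_\theta(W_i)=-\log|\Sigma_i/s^2|,\qquad g_\theta(W_i)=s^2e_i^T\Sigma_i^{-1}e_i,\qquad \varphi_\theta=\tfrac12\big(-m\log s^2+f_\theta-g_\theta/s^2\big).$$
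With $\mu=E\varphi_{\theta^*}$, we have $\mathrm{KL}(\theta)=\mu-E\varphi_\theta$.

Let $\rho_i(U)$ be the $m$th singular value of $Z_iU$. The $j$th largest eigenvalue of $\Sigma_i$ is at least $\sigma^2+\psi_j\rho_i(U_m)^2$. Therefore
$$f_\theta(W_i)\le2m\log^+\{1/\rho_i(U_m)\}-\log(s_1^2/s^2).\tag{6}$$

**Lemma 6** *(a) For $m\le r\le q$, uniformly over $r$-dimensional $U$ and $x>0$,*
$$\Pr\{\|W_1\|/\rho_1(U)>x\}\le Cx^{-(r-m+1)}.$$

*(b) For $r\in\{m,m+1\}$, uniformly over $\theta\in\bar\Theta$ and $1\le x\le s^2/s_{r+1}^2$,*
$$\Pr(g_\theta>x)\ge cx^{-(r-m+1)/2}.$$

**Proof:** *(a)* We first show that
$$\Pr\{\rho_1(U)\le t\}\le Ct^{r-m+1}.\tag{7}$$
If an $m\times r$ matrix has smallest singular value at most $t$, some row is within $\sqrt m\,t$ of the span of the others. For a standard Gaussian matrix, each such squared distance is $\chi^2_{r-m+1}$. So (7) holds when $Z_1$ is replaced by a matrix of i.i.d. centered Gaussians.

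To transfer the bound, take an independent $\xi\sim N(0,I_m)$. Put $\alpha=\|\xi\|/\sqrt m$, and choose an orthogonal $O=O(\xi)$ with $\alpha O\mathbf 1=\xi$. The law of the non-intercept columns is invariant under $O$. Hence, on the event $1/2\le\alpha\le1$, the law of $\alpha OZ_1$ is at most a constant times the law of an i.i.d. centered Gaussian matrix. That event is independent of $Z_1$, and (7) follows. The argument works for any number of rows and any $\Omega\succ0$.

Now take $j>r-m+1$. We have $E(\|W_1\|^j\mid Z_1)\le C(1+\|Z_1\|)^j$. By Markov's inequality, the probability in (a) is at most
$$C\,E\big[(1+\|Z_1\|)^j\min\{1,(x\rho_1(U))^{-j}\}\big].$$
The polynomial weight is absorbed, up to a constant, by replacing $\Omega$ with $2\Omega$. Integrating (7) under that law proves (a).

*(b)* Let $z_1,\dots,z_m$ be the rows of $Z_1$, and let $Z'$ consist of the last $m-1$ of them. By (7) for $m-1$ rows, with probability at least $1/2$ we have $\|Z'\|\le C$ and $\|(Z'U_{m-1})^{-1}\|\le C$. Condition on such a $Z'$, and put $t=x^{-1/2}$.

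The distance from $U_r^Tz_1$ to the span of $U_r^Tz_2,\dots,U_r^Tz_m$ equals $\|\Pi(z_1-z_2)\|$, where $\Pi$ is a contraction of rank at most $r-m+1$. The density of $z_1-z_2$ is bounded below on the unit ball of $\{0\}\times\mathbb R^{q-1}$. So with probability at least $ct^{r-m+1}$, this distance is at most $t$ and $\|Z_1\|\le C$.

On that event there is a vector $u$ with first entry one and $\|U_r^TZ_1^Tu\|\le t$. Change its other entries by $O(t)$ so that $U_{m-1}^TZ_1^Tu=0$, and normalize. The resulting unit vector satisfies
$$u^T\Sigma_1u\le C(s^2t^2+s_{r+1}^2)\le Cs^2/x.$$
Hence $g_\theta\ge x(u^Te_1)^2/C$. Given $X_1$, the variable $u^Te_1$ is normal with variance at least $\sigma_*^2$. Its square therefore exceeds $C$ with probability bounded below. ∎

Since $\|W_1\|\ge1$, inequality (6) and part (a) show that the $f_\theta^+$ have uniformly exponential tails. Part (b) with $x=1$ gives $\Pr(g_\theta>1)\ge c$ for all $\theta\in\bar\Theta$.

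**Lemma 7** *On $\bar\Theta$, the divergence $\mathrm{KL}$ vanishes only at $\theta^*$. Moreover $\Delta_m=\Delta_{m+1}=\infty$. For $m+2\le r\le q$, the divergence is finite and continuous on $\{\sigma^2=0,\ \mathrm{rank}\,\Psi=r\}$, and its infimum there is $\Delta_r>0$.*

**Proof:** If $\mathrm{KL}(\theta)=0$, the conditional means and covariances agree almost surely. The mean determines $\beta$, the off-diagonal covariance $z_1^T\Psi z_2$ determines $\Psi$, and the diagonal then determines $\sigma^2$.

If $\sigma^2=0$ and $\mathrm{rank}\,\Psi\le m+1$, Lemma 6(b) with $r=m+1$ holds for all $x\ge1$. Hence $Eg_\theta=\infty$ and $\mathrm{KL}(\theta)=\infty$.

For $r\ge m+2$, locally on the rank-$r$ set we have
$$|\varphi_\theta|\le C\{\|W_1\|^2+\|W_1\|^2/\rho_1(U_r)^2\}.$$
These bounds are uniformly integrable by Lemma 6(a), which gives finiteness and continuity.

A matrix $\Psi$ of lower rank can be raised to rank $r$ by adding $\eta$ times a projector. This does not increase the quadratic term, and $E\log|\Sigma_1|$ converges as $\eta\downarrow0$ by monotone convergence. So the infimum over rank exactly $r$ is $\Delta_r$.

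Finally, (6) gives
$$2E\varphi_\theta\le C-m\log s^2-\log(s_1^2/s^2)-Eg_\theta/s^2,\qquad Eg_\theta\ge c.$$
Along a minimizing sequence, $s$, $1/s$, $s_1$ and $Eg_\theta$ are therefore bounded. So is $\beta$, since otherwise $g_\theta\to\infty$ in probability along a subsequence. By Fatou's lemma and the uniform integrability of $f_\theta^+$, the infimum $\Delta_r$ is attained at a point of $\bar\Theta$ with $\sigma^2=0$. Thus $\Delta_r>0$. ∎

**Proof of Theorem 2:** Put $K=\lceil p+q^2/4\rceil$, $\nu_0=Km-p$, $n'=n-K$ and $\bar\kappa_r=\max_{r\le r'\le q}\kappa_{r'}$. By Proposition 1(a), $\bar\kappa_r<\nu_0$. For a set $I$ of subjects, let $\ell_I$, $M_I$ and $w_I$ be computed from those subjects alone. Let $t_I=\sum_{i\in I}e_i^T\Sigma_i^{-1}e_i$.

*Step 1: Small sets of subjects.* For any fixed $C_1$, with probability tending to one, the following hold for all $|I|=K$ and all $\theta\in\Theta$.

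- **(E1)** $\max_{i\in I}\rho_i(U)\ge n^{-C}$ for every $m$-dimensional $U$.
- **(E2)** $\ell_I\le\nu_0\log(1/\sigma)-t_I/2+C\log n$.
- **(E3)** If $R<m$, then $\ell_I\le C\log n$.
- **(E4)** If $m\le r\le q$ and $s_1^2,\ s_r^{-2},\ t_I\le n^{C_1}$, then $\ell_I\le\bar\kappa_r\log(1/\sigma)+C\log n$.

Only the constant in (E4) depends on $C_1$. Each statement follows from Lemma 5 with a suitable $h$.

For (E1), use $h=1/\min_U\max_{i\in I}\rho_i(U)$. It is finite by Proposition 1(a) and compactness, since $K>m(q-m)$.

For (E2), use $h=1/|X_I^TX_I|$, together with (2) and $M_I\succeq\sigma^2I$.

For (E3), maximize over $\beta$ and over a common scale of $(\Psi,\sigma^2)$. This shows that $\sup e^{2\ell_I}$ is a constant multiple of
$$\sup\ |X_I^TX_I|^{-1}|M_I|^{-1}(w_I^TM_I^{-1}w_I)^{-\nu_0}.$$
This function is semialgebraic, and it is finite by Corollary 1(a).

For (E4), consider the compact set
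$$\mathcal C_x=\{(\Psi,\sigma^2):\ \Psi\succeq0,\ \sigma^2\ge0,\ s_1^2\le x,\ s_r^2\ge1/x,\ xM_I\succeq w_Iw_I^T\}.$$
If $M_I$ is singular at a point of $\mathcal C_x$, then $\sigma^2=0$ and $w_I\perp\ker M_I$. The range of $\Psi$ then gives a pole of rank at least $r$, whose order is the nullity of $M_I$. Almost surely this nullity is at most $\bar\kappa_r$.

Let $h$ be the maximum over $\mathcal C_x$ of the reciprocal of the $(\bar\kappa_r+1)$th smallest eigenvalue of $M_I$, with $h=0$ if $\mathcal C_x$ is empty. It is finite by compactness and nondecreasing in $x$. Under the hypotheses of (E4), the parameter lies in $\mathcal C_x$ for $x=n^{C_1}$. So $|M_I|\ge\sigma^{2\bar\kappa_r}n^{-C}$, and (E4) follows from (2).

*Step 2: The remaining subjects.* Apply (F2) to the level sets of $f_\theta$, $g_\theta$ and $\rho_1(U)$. Apply its second part to $K+1$ disjoint subsamples, so that every level set of probability at least $C(\log n)/n$ contains more than $K$ subjects. The law of large numbers also gives $Q_n(\theta^*)=n\mu+o_p(n)$.

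Through Step 4, we argue deterministically on events of probability tending to one on which these statements and (E1)–(E4) hold.

Given $\theta$, let $I$ consist of the $K$ subjects with the smallest $\rho_i(U_m)$. Put
$$G_n=\ell_I-\lambda_2J(D),\qquad F_n=\sum_{i\notin I}\varphi_\theta(W_i),\qquad \gamma=\frac1{n'}\sum_{i\notin I}g_\theta(W_i).$$
Removing subjects decreases $|\sum X_i^T\Sigma_i^{-1}X_i|$. Hence $\ell_n\le\ell_I+F_n$ and $Q_n\le G_n+F_n$.

By (E1) and (6), both $\log^+\{1/\rho_i(U_m)\}$ and $f_\theta(W_i)$ are at most $C\log n$ for $i\notin I$. Integrate the uniform bound in (F2) over the levels. This gives $\sum_{i\notin I}\log^+\{1/\rho_i(U_m)\}\le Cn$. It also gives, for each fixed $T$ and uniformly in $\theta$,
$$\frac1{n'}\sum_{i\notin I}f_\theta(W_i)\le E\max(f_\theta,-T)+o(1),\qquad \gamma\ge E\min(g_\theta,T)-o(1).\tag{8}$$
Summing (6) yields
$$F_n\le Cn-\frac{n'}2\big\{m\log s^2+\log(s_1^2/s^2)+\gamma/s^2\big\}\le Cn-\frac{mn'}2\log\gamma.\tag{9}$$

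Lemma 6(b) gives three lower bounds for $\gamma$:
$$\gamma\ge c\ \text{ always};\qquad \gamma\ge\frac{cn}{\log^2n}\ \text{ if }s_{m+1}\le\frac sn;\qquad \gamma\ge c\log n\ \text{ if }s_{m+2}\le\frac sn.\tag{10}$$
The first follows from (8) with $T=1$. For the second, the set $\{g_\theta>c(n/\log n)^2\}$ has probability at least $C(\log n)/n$ when $c$ is small, so it contains a subject outside $I$. For the third, the empirical frequency of $\{g_\theta>x\}$ outside $I$ is at least $c/x-2n^{-1/2}\log n$. Integrate this over $1\le x\le n^{1/3}$.

By eigenvalue interlacing, $J(D)\ge\sqrt{\psi_2}/\sigma\ge s/\sigma-1$. Maximizing over $s/\sigma\ge1$ shows that, for fixed $k\ge0$ and $\lambda_2>0$,
$$k\log(s/\sigma)-\lambda_2J(D)\le k\Lambda_n+C.\tag{11}$$
Combine (E2), (9), (11) with $k=\nu_0$, and the elementary bound $(m+\nu_0/n')\log s^2+c/s^2\ge|\log s^2|-C$. The result is
$$Q_n\le\nu_0\Lambda_n+Cn-\frac{t_I}2-\frac{n'}2\big\{|\log s^2|+\log(s_1^2/s^2)\big\}.\tag{12}$$
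This proves that $\sup Q_n$ is finite when $\lambda_2>0$. When $R<m$, finiteness follows from Corollary 1(a).

*Step 3: A compactness argument in the manner of Wald (1949).* We claim that any sequence $\theta_n$ with $F_n\ge-Cn$ has a subsequence along which
$$\theta_n\to\theta_\infty\in\bar\Theta\qquad\text{and}\qquad\limsup F_n/n\le\mu-\mathrm{KL}(\theta_\infty).\tag{13}$$
By (9) and (10), the quantities $s$, $1/s$, $s_1$ and $\gamma$ are bounded. If $\|\beta_n\|\to\infty$, then $g_{\theta_n}\to\infty$ in probability, which contradicts (8) for large $T$. So a subsequence converges in $\bar\Theta$.

Along it, $f_{\theta_n}$ and $g_{\theta_n}$ converge almost surely, and the $f_{\theta_n}^+$ are uniformly integrable. Pass to the limit in (8), and then let $T\to\infty$. This proves (13).

*Step 4: Parts (a) and (b).* Take any sequence $\theta_n$ with $Q_n(\theta_n)\ge Q_n(\theta^*)-1=n\mu+o(n)$. It suffices to find, within every subsequence, a further subsequence converging to $\theta^*$. By (13) and Lemma 7, this follows once $G_n\le o(n)$ along a further subsequence. In part (a), that is given by (E3).

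In part (b), $\Lambda_n=O(n\log n)$. Hence (12) bounds $s$, $1/s$, $s_1$ and $t_I$ by a fixed power of $n$. Choosing $C_1$ large enough, (E4) and (11) give
$$G_n\le\bar\kappa_r\Lambda_n+C\log n\qquad\text{whenever } m\le r\le q\text{ and }s_r\ge s/n.\tag{14}$$

Suppose first that $R\le m+1$. Let $r\in\{m,\dots,q\}$ be the largest index with $s_r\ge s/n$. Passing to a subsequence, we may take $r$ constant. There are three cases.

- If $r>R$, then $\bar\kappa_r=0$, so $G_n\le C\log n$ as desired.
- If $r=R$, then (9) and (10) give $F_n\le-(1-o(1))\kappa_R\Lambda_n^*$. With (14) and $\limsup\Lambda_n/\Lambda_n^*<1$, this forces $Q_n/n\to-\infty$, a contradiction.
- If $r<R$, then $r=m$ and $R=m+1$. Now $F_n\le-cn\log n$ and $G_n\le Cn\log\log n$, again a contradiction.

Suppose next that $R\ge m+2$. Then eventually $\Lambda_n\le c_0n$ for some $c_0<\min_{m+2\le r\le R}\Delta_r/\kappa_r$. By (14) with $r=m$ we have $G_n\le Cn$, so (13) applies. If $\sigma_\infty>0$, then (E2) gives $G_n\le C\log n$, as desired.

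Otherwise $\sigma_\infty=0$ and $\Psi_\infty$ has some rank $r\ge m$. Then (13) and (14) give
$$\Delta_r\le\mathrm{KL}(\theta_\infty)\le c_0\bar\kappa_r.$$
By Lemma 7, this requires $r\ge m+2$ and $\bar\kappa_r=\kappa_{r'}\ge1$ for some $r\le r'\le R$. But then $c_0\kappa_{r'}<\Delta_{r'}\le\Delta_r$, a contradiction. This proves (b).

*Step 5: Part (c).* If $R\le m+1$, let $r=R$. Otherwise let $r$ attain the minimum in $\Lambda_n^*$. Put $a_n=n$, $\log n$ or $1$ according as $r=m$, $r=m+1$ or $r\ge m+2$.

Fix $\varepsilon>0$. Choose a nonempty open set of pairs $(\beta,U)$ with $\dim U=r$, and for each pair a matrix $\Psi$ with range $U$. If $r\ge m+2$, make these choices so that $\mathrm{KL}(\beta,\Psi,0)<\Delta_r+\varepsilon$. Lemma 7 allows this: take $\Psi=P_U\Psi_0P_U$ near an approximate minimizer $(\beta_0,\Psi_0)$.

Divide the subjects into consecutive blocks of the size given by Proposition 1(d). With probability arbitrarily close to one, one of a fixed finite number of blocks has a pole of order $\kappa_r$ in the chosen set. It therefore suffices to fix one block $I$ and condition on its data, assuming it has such a pole $(\beta,U)$. The other subjects remain i.i.d.

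Evaluate the criterion at $\theta_n=(\beta,\ a_n\Psi,\ a_n\lambda_2^2)$. Here $D=\Psi/\lambda_2^2$, so the two penalties total $o(n)$. Lemma 1 and rescaling by $a_n$ give
$$\ell_I(\theta_n)\ge\kappa_r\Lambda_n-O(\log n).$$
By Lemma 6(a), the tail of $\|W_i\|^2/\rho_i(U)^2$ is $O(x^{-(r-m+1)/2})$. Truncation and Markov's inequality then give
$$\sum_{i\notin I}\|W_i\|^2/\rho_i(U)^2=O_p(na_n).\tag{15}$$
Thus $\|\sum_{i\notin I}X_i^T\Sigma_i^{-1}X_i\|=O_p(n)$, while $\sum_{i\in I}X_i^T\Sigma_i^{-1}X_i\succeq(c/a_n)I$. The REML log-determinant of the full sample therefore exceeds that of the block by $O_p(\log n)$.

Write $\Sigma_i^0=Z_i\Psi Z_i^T$. For $i\notin I$,
$$-2\varphi_{\theta_n}(W_i)\le m\log a_n+\log|\Sigma_i^0+\lambda_2^2I|+a_n^{-1}e_i^T(\Sigma_i^0)^{-1}e_i.$$
Since $\lambda_2\to0$, the middle terms sum to at most $nE\log|\Sigma_1^0|+o_p(n)$. The last terms sum to $O_p(n)$ by (15), and they obey the law of large numbers when $r\ge m+2$. In all three regimes we obtain
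$$Q_n(\theta_n)\ge n\mu+\kappa_r\Lambda_n-(1+o_p(1))\kappa_r\Lambda_n^*-\varepsilon n.$$
Taking $\varepsilon$ small shows that $\sup Q_n\ge n\mu+cn$ with probability tending to one.

On the other hand, work again on the events of Step 2. For fixed $\eta>0$, (E2) and (13) give $\ell_n\le n\mu+o(n)$ uniformly over $\sigma\ge\eta$.

The same bound holds uniformly over $\mathrm{rank}\,\Psi<m$. Indeed, there $s=\sigma$, so (E2), (9) and (10) show that $\ell_n\ge-Cn$ keeps $\sigma$ bounded away from zero.

Since $Q_n\le\ell_n$, with probability tending to one we have $\hat\sigma_n<\eta$ and $\mathrm{rank}\,\hat\Psi_n\ge m$. As $\eta$ was arbitrary, this proves (c). ∎
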